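\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bv}{\mathbf v}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
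\DeclareMathOperator{\sign}{sign}

\title{Stochastic Approximation for Quantized Linear Gaussian Systems:\\
the Poisson Equation and the Efficiency of Recursive Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized linear stochastic systems are a standard motivation for stochastic approximation in a Markovian framework. Yet their exact likelihood escapes the usual theory: the filter is not covered by drift and minorization conditions, and the hidden state lacks the uniform mixing assumed for hidden Markov models. We supply the missing theory for stable and inversely stable systems of any order, with Gaussian innovations, bounded inputs and a quantizer having finitely many convex cells. We prove that the logarithm of the optimal predictor and all of its parameter derivatives are bounded and forget the past exponentially fast, uniformly over all observation sequences and all slowly varying parameters. It follows that the associated parameter-dependent Poisson equation has a Lipschitz continuous solution, also under smooth finite-memory output feedback. If the true parameter is interior and identifiable and has nonsingular Fisher information, then the maximum likelihood estimator is asymptotically normal and efficient. So is the averaged recursive maximum likelihood estimator, computed with the exact filter and guided by a coarse pilot estimate that acts only finitely often. The two estimators differ by $O(n^{-2/3}\log n)$ almost surely, even if the controller is tuned on line. The conditions are verified for ARMAX systems with a minimal noise model and an i.i.d.\ finite-valued input, observed through a one-bit sensor.
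\end{abstract}

\section{Introduction}

Stochastic approximation (SA) in a Markovian framework, as developed by Benveniste, M\'etivier and Priouret \cite{BMP}, is meant to deliver recursive estimators for nonlinear systems. A basic example is a linear system whose output passes through an analog-to-digital converter. We write the system in innovation form,
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=A(\theta)x_t+B(\theta)v_t+K(\theta)e_t,\qquad x_0=0,\\
z_t&=G(\theta)x_t+D(\theta)v_t+L(\theta)e_t .
\end{aligned}
\end{equation}
Here $v_t$ is a known bounded input, the $e_t$ are independent standard Gaussian vectors in $\R^p$, and $\theta\in\Theta\subset\R^d$. The output $z_t\in\R^p$ is not observed. We only see a symbol $Y_t$ from a finite alphabet, for instance the sign of $z_t$. The aim is to estimate the true parameter $\theta^*$ in real time, as accurately as the symbols permit.

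The natural method is recursive maximum likelihood \cite{LM}. The nonlinear filter and its parameter derivative are propagated with the current estimate $\theta_n$. They produce a gradient $H_n$ of the log-probability of the newest symbol, and the estimate is updated by
\begin{equation}\label{eq:intro-rml}
\theta_{n+1}=\Pi_\Theta(\theta_n+\gamma_nH_n),
\end{equation}
where $\Pi_\Theta$ is the projection onto $\Theta$. To analyze \eqref{eq:intro-rml} along the lines of \cite{BMP} one needs a solution of a Poisson equation
\begin{equation}\label{eq:poisson}
(I-P_\theta^*)u_\theta=f_\theta-\mu_\theta(f_\theta)
\end{equation}
that is Lipschitz continuous in $\theta$. Here $P_\theta^*$ is the transition operator of the driving Markov chain and $\mu_\theta$ is its invariant measure.

Car\`e, Cs\'aji, B.~Gerencs\'er, L.~Gerencs\'er and R\'asonyi \cite{CCGGR} derive this property from the drift and minorization conditions of Hairer and Mattingly \cite{HM} and a Lipschitz condition on the kernel in weighted total variation. They name quantized linear systems among the motivating applications of the theory. Their conditions, however, do not reach \eqref{eq:intro-rml}. The driving chain has to carry the filter, or else the entire record of past symbols, and it has only finitely many moves from each state. Chains started from different records remain mutually singular forever. In addition, one has to control an infinite-dimensional filter, and its derivative, while the parameter is moving.

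The \emph{contribution} of this paper is to resolve these difficulties and to carry the analysis through to statistical efficiency. We assume throughout that $\Theta$ is compact and convex, that \eqref{eq:sys} is smoothly parametrized, stable and inversely stable, and that the sensor is log-concave, as a quantizer with convex cells is. We prove the following.
\begin{itemize}
\item The log-predictor and its derivatives of every order are bounded and forget the past exponentially fast. The constants are the same for \emph{every} symbol sequence and every slowly varying parameter sequence (Theorem \ref{th:forget}). For a one-bit sensor, a zero of the noise spectrum destroys this property (Proposition \ref{prop:zero}).
\item Equation \eqref{eq:poisson}, posed on the space of records, has a Lipschitz continuous solution. The input may be a smooth $\theta$-dependent feedback from finitely many past symbols (Theorem \ref{th:poisson}).
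\item For a fixed controller, \eqref{eq:intro-rml} converges almost surely to the set of stationary points of the asymptotic log-likelihood on $\Theta$. If $\theta^*$ is interior and identifiable, with nonsingular Fisher information $\cI$, then a version guided by a coarse pilot estimate converges almost surely to $\theta^*$, also under adaptive feedback. Its average is within $O(n^{-2/3}\log n)$ of the off-line maximum likelihood estimator, and both are asymptotically normal with the optimal covariance $\cI^{-1}$ (Theorems \ref{th:ml} and \ref{th:rml}). The filter is never reset.
\item All the conditions hold for one-bit observations of an ARMAX system with a minimal noise model and an i.i.d.\ finite-valued input, or no input (Theorem \ref{th:armax}).
\end{itemize}

Estimation from clipped Gaussian signals is an old subject. The classical methods use the arcsine law \cite{VM} or a Markov approximation of the likelihood \cite{Ked}. The efficient methods of quantized system identification mainly concern models whose symbols are independent given the input, so that no filter is needed; see \cite{WYZZ,MYF,Bin}, and \cite{GKT} for an approach through Markovian SA. Quantizer design for systems with memory is studied in \cite{SWJR}. For hidden Markov models, the standard theorems on asymptotic normality \cite{BRR,JP,DMR} and on recursive maximum likelihood \cite{LM,TD} assume a finite hidden state space or a uniformly mixing hidden kernel. This excludes \eqref{eq:sys}. Consistency of the off-line estimator is known in much greater generality \cite{DMOH}. We know of no earlier proof that the exact maximum likelihood estimator, off-line or recursive, is asymptotically normal for a general clipped ARMA process.

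Our method rests on log-concavity. The closest earlier work is that of Whiteley \cite{Whi}, who proves Wasserstein contraction of the filter for linear diffusions with log-concave likelihoods, without conditions on the observations. Lemma \ref{lem:post}(ii) is a result of that type. Decay of correlations under convex potentials goes back to Helffer and Sj\"ostrand \cite{HS}, and exponential weights to Combes and Thomas \cite{CT}. We add two ingredients. One is a moment bound on the hidden state that holds whatever symbols are observed. The other is an interpolation argument that transfers forgetting from the predictor to all of its derivatives, so that the derivative of the filter never has to be estimated.

Section \ref{sec:cond} studies the law of the output given the symbols, and Section \ref{sec:forget} proves the forgetting theorem. The Poisson equation is treated in Section \ref{sec:poisson}. Sections \ref{sec:ml} and \ref{sec:rml} deal with the off-line and the recursive estimator, and Section \ref{sec:armax} with ARMAX systems. A short discussion closes the paper. Theorems are proved in the main text, and the other statements in the Appendix.

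\section{Conditioning on Quantized Observations}\label{sec:cond}

\begin{assumption}[Stability and Inverse Stability]\label{as:sys}
The set $\Theta$ is compact and convex, with non-empty interior. The matrices in \eqref{eq:sys} are $C^\infty$ functions of $\theta$ on a neighborhood of $\Theta$. For all $\theta\in\Theta$ the matrix $L$ is invertible, and both $A$ and $F:=A-KL^{-1}G$ have spectral radius less than one.
\end{assumption}

\begin{assumption}[Log-Concave Sensor]\label{as:sensor}
The alphabet $\cY$ is finite. Given $z_t$, the symbol $Y_t$ equals $j$ with probability $\kappa_j(z_t)$, any randomness in the sensor being independent over time and of $(e_t)$. Each $\kappa_j$ is log-concave and is positive on some non-empty open set.
\end{assumption}

For a quantizer, $\kappa_j$ is the indicator of a convex cell. Logistic and probit sensors are also covered. The state noise $Ke_t$ may be degenerate.

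We need to run \eqref{eq:sys} with a time-varying parameter $\theta_t$, and we write $A_t=A(\theta_t)$ and so on. By compactness there is an $r$ such that $\|A(\theta)^r\|$ and $\|F(\theta)^r\|$ are at most $1/4$ near $\Theta$. By uniform continuity there are then $\delta>0$ and $\rho_0\in(0,1)$ such that
\begin{equation}\label{eq:prod}
\|A_{t-1}\cdots A_s\|+\|F_{t-1}\cdots F_s\|\le C\rho_0^{\,t-s}
\end{equation}
for every sequence in the closed $\delta$-neighborhood of $\Theta$ whose increments are at most $3\delta$. We take $\delta$ so small that all the matrices, and $L^{-1}$, are smooth on this neighborhood. Fix also an input bound $\bar v$.

\begin{definition}
A sequence $(\bt,\bv)=(\theta_t,v_t)_t$ is \emph{admissible} if $\theta_t\in\Theta$, $|\theta_{t+1}-\theta_t|\le\delta$ and $|v_t|\le\bar v$ for all $t$. It is \emph{nearly admissible} if it is within distance $\delta$ of an admissible sequence in the norm $\max_t(|\theta_t|\vee|v_t|)$.
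\end{definition}

The admissible sequences form a convex set. Positive constants $C,c$ may change from line to line. They never depend on time indices, on the symbols, or on the nearly admissible sequence.

Solving \eqref{eq:sys} for the innovations gives
\begin{equation}\label{eq:inv}
e_t=L_t^{-1}(z_t-G_tx_t-D_tv_t),\qquad
x_{t+1}=F_tx_t+K_tL_t^{-1}z_t+(B_t-K_tL_t^{-1}D_t)v_t .
\end{equation}
On a finite window that starts at time $s$ from $x_s=x$, we stack the variables and write this as
\begin{equation}\label{eq:stack}
e=Mz+b+\Xi x .
\end{equation}
The matrix $M$ is block lower triangular, and \eqref{eq:sys}, \eqref{eq:prod} and \eqref{eq:inv} give
\begin{equation}\label{eq:blocks}
\|M_{ti}\|+\|(M^{-1})_{ti}\|\le C\rho_0^{\,t-i},\qquad |b_t|\le C,\qquad \|\Xi_t\|\le C\rho_0^{\,t-s}.
\end{equation}
Put $J=M^\top M$ and $\beta=-M^\top(b+\Xi x)$. The law of $z$ given the symbols $(y_t)$ on the window is
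\begin{equation}\label{eq:nu}
\nu_\beta(\dd z)\ \propto\ \exp\bigl(-\tfrac12\ip{z}{Jz}+\ip{\beta}{z}\bigr)\prod_t\kappa_{y_t}(z_t)\,\dd z .
\end{equation}
For each $j$ fix a point $a_j$ interior to $\{\kappa_j>0\}$ and a subgradient $\sigma_j$ of $-\log\kappa_j$ at $a_j$. Let $a=(a_{y_t})_t$ and $\sigma=(\sigma_{y_t})_t$.

\begin{lemma}\label{lem:convex}
Let $W$ be block diagonal with blocks $w_tI_p$, $w_t>0$, and suppose that $\ip{W\zeta}{WJ\zeta}\ge c|W\zeta|^2$ for all $\zeta$. Then, for all $\beta$ and $\beta'$:
\begin{enumerate}
\item[(i)] there is a coupling $(Z,Z')$ of $\nu_\beta$ and $\nu_{\beta'}$ with $|W(Z-Z')|\le|W(\beta-\beta')|/c$ almost surely;
\item[(ii)] $\bigl(\int|W(z-a)|^2\,\nu_\beta(\dd z)\bigr)^{1/2}\le(\tr W^2/c)^{1/2}+|W(Ja+\sigma-\beta)|/c$.
\end{enumerate}
\end{lemma}

The reason is that the sensor acts on each $z_t$ separately. The gradient of its potential is therefore monotone for \emph{every} choice of the weights. Weights that decay exponentially away from one time instant turn the lemma into estimates that do not depend on the length of the window.

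\begin{lemma}\label{lem:post}
Let Assumptions \ref{as:sys} and \ref{as:sensor} hold. There are $C$ and $\rho_1\in(0,1)$ with the following property. Take any nearly admissible sequence, any $s\le n$, and condition on any symbols $y_s,\dots,y_{n-1}$.
\begin{enumerate}
\item[(i)] If $x_s=0$, then $\E[\,|x_\tau|^2\mid y_s,\dots,y_{n-1}]\le C$ for all $s\le\tau\le n$.
\item[(ii)] The conditional laws belonging to two initial states $x_s=x$ and $x_s=x'$ can be coupled so that $|x_n-x_n'|\le C\rho_1^{\,n-s}|x-x'|$ almost surely.
\end{enumerate}
\end{lemma}

Part (i) deserves emphasis, since the cells may be unbounded. No run of saturated readings, and no resonant pattern of signs, can drive the conditional state to infinity.

\section{Uniform Forgetting and Smoothness of the Predictor}\label{sec:forget}

For integers $s\le n$ let
\[
p_{s,n}(\bt,\bv)=\Pb(Y_n=y_n\mid Y_s=y_s,\dots,Y_{n-1}=y_{n-1}),\qquad \lambda_{s,n}=\log p_{s,n},
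\]
computed for the time-varying system started from $x_s=0$. We regard $\lambda_{s,n}$ as a function of $(\theta_t,v_t)_{s\le t\le n}$. Its $m$-th derivative $\partial^m\lambda_{s,n}$ is normed as a multilinear form with respect to $\max_t(|\theta_t|\vee|v_t|)$. Thus all the coordinates may be perturbed at once.

\begin{theorem}\label{th:forget}
Let Assumptions \ref{as:sys} and \ref{as:sensor} hold. There are $\rho\in(0,1)$ and constants $C_m$, $m\ge0$, such that for all admissible sequences, all symbols and all $s'\le s\le n$,
\begin{equation}\label{eq:forget}
\|\partial^m\lambda_{s,n}\|\le C_m,\qquad
\|\partial^m\lambda_{s',n}-\partial^m\lambda_{s,n}\|\le C_m\rho^{\,n-s}.
\end{equation}
In particular, every symbol has conditional probability at least $e^{-C_0}$ after every history.
\end{theorem}

\begin{proof}
In Steps 1--3 the sequence is only assumed to be nearly admissible.

\emph{Step 1: a lower bound.} Let $\chi(x)=\E\,\kappa_{y_n}(G_nx+D_nv_n+L_ne_n)$. It is a Gaussian convolution of a function with values in $[0,1]$, so it is Lipschitz in $x$, with a uniform constant. It is also positive and jointly continuous in $(x,\theta_n,v_n)$, hence uniformly bounded below for $x$ in a bounded set. We have $p_{s,n}=\E[\chi(x_n)\mid y_s,\dots,y_{n-1}]$. Lemma \ref{lem:post}(i) and Chebyshev's inequality give
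\begin{equation}\label{eq:lower}
p_{s,n}\ge c_0>0 .
\end{equation}

\emph{Step 2: forgetting for $m=0$.} Let $p(x)$ be the predictor on the window $[s,n]$ when $x_s=x$, so that $p(0)=p_{s,n}$. Lemma \ref{lem:post}(ii) gives $|p(x)-p(0)|\le C\rho_1^{n-s}|x|$. For the system started at $s'$, the Markov property gives $p_{s',n}=\E[p(x_s)\mid y_{s'},\dots,y_{n-1}]$. Applying Lemma \ref{lem:post}(i) on the longer window, and then \eqref{eq:lower}, we obtain
\begin{equation}\label{eq:zero}
|\lambda_{s',n}-\lambda_{s,n}|\le C\rho_1^{\,n-s}.
\end{equation}

\emph{Step 3: polynomial bounds on derivatives.} Let $k=n-s+1$, and let a superscript $(i)$ denote the $i$-th derivative along a direction of norm at most one. The probability of the word $y_s,\dots,y_n$ is
\[
Q=(2\pi)^{-kp/2}\int e^{-\Psi(z)}\prod_t\kappa_{y_t}(z_t)\,\dd z,\qquad
\Psi(z)=\tfrac12|Mz+b|^2+\sum_t\log|\det L_t| .
\]
The $i$-th derivative of a product of $l\ge1$ consecutive matrices $F_t$ is a sum of at most $l^i$ terms. In each term the undifferentiated factors form at most $i+1$ consecutive stretches, so \eqref{eq:prod} bounds the sum by $Cl^i\rho_0^l$, with $C$ depending on $i$. Hence $M^{(i)}$ has bounded operator norm and $b^{(i)}$ has bounded blocks. It follows that $|\Psi^{(i)}(z)|\le C(k+|z|^2)$, and so
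\[
|Q^{(i)}|/Q\le C\,\E\bigl[(k+|z|^2)^i\mid y_s,\dots,y_n\bigr].
\]
Since $|z|^2\le C(|e|^2+k)$, we have $\E e^{c|z|^2}\le C^k$ for a small $c$. By \eqref{eq:lower}, $Q\ge c_0^k$. Thus $\E[e^{c|z|^2}\mid y_s,\dots,y_n]\le(C/c_0)^k$, and the resulting tail bound gives $|Q^{(i)}|/Q\le Ck^i$. Therefore $|(\log Q)^{(i)}|\le Ck^i$. As $\lambda_{s,n}$ is a difference of two such logarithms,
\begin{equation}\label{eq:poly}
|\lambda_{s,n}^{(i)}|\le C(n-s+1)^i,\qquad i\ge1,
\end{equation}
with $C$ depending on $i$.

\emph{Step 4: interpolation.} Fix $m\ge1$, an admissible sequence and a direction of norm at most one. Let $f(\epsilon)$, $|\epsilon|\le\delta$, be the restriction of $\lambda_{s-1,n}-\lambda_{s,n}$ to the corresponding segment. All points of the segment are nearly admissible. Taylor's formula and the equivalence of norms on polynomials of degree less than $2m$ give
\[
|f^{(m)}(0)|\le C\bigl(\ell^{-m}\sup|f|+\ell^{m}\sup|f^{(2m)}|\bigr),\qquad 0<\ell\le\delta .
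\]
Choose $\ell=\delta\rho_1^{(n-s)/(2m)}$. By \eqref{eq:zero} and \eqref{eq:poly},
\[
|f^{(m)}(0)|\le C(n-s+2)^{2m}\rho_1^{(n-s)/2}\le C\rho^{\,n-s},\qquad \rho:=\rho_1^{1/3}.
\]
By polarization the same bound holds for $\|\partial^m(\lambda_{s-1,n}-\lambda_{s,n})\|$. Summing over the starting times proves the second inequality in \eqref{eq:forget}. The first follows by comparison with $\lambda_{n,n}$, whose derivatives are bounded by \eqref{eq:poly}.
\end{proof}

A telescoping sum converts the theorem into a Lipschitz bound with fading memory.

\begin{corollary}\label{cor:lip}
Under the same assumptions, for every $m\ge0$ and any two admissible sequences,
\[
\|\partial^m\lambda_{s,n}(\bt,\bv)-\partial^m\lambda_{s,n}(\bt',\bv')\|
\le C\sum_{t=s}^n\rho^{\,n-t}\bigl(|\theta_t-\theta_t'|+|v_t-v_t'|\bigr),
\]
where $C$ depends on $m$.
\end{corollary}

Inverse stability cannot be relaxed to allow zeros on the unit circle.

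\begin{proposition}\label{prop:zero}
Consider \eqref{eq:sys} with a constant parameter, $p=1$, no input, $A$ stable, $L\ne0$ and $Y_t=\sign z_t$. If the transfer function from $e$ to $z$ vanishes at a point of the unit circle, then the infimum of $p_{0,n}$ over $n$ and over the symbols is zero.
\end{proposition}

\section{The Poisson Equation on the Space of Records}\label{sec:poisson}

From now on the data are generated by \eqref{eq:sys} with the parameter $\theta^*\in\Theta$. The input comes from a controller with an adjustable parameter.

\begin{assumption}[Finite-Memory Controller]\label{as:ctrl}
The input is $v_t=\varphi(\theta_t;Y_{t-1},\dots,Y_{t-k_0})$, where $\varphi$ is $C^\infty$ in $\theta$ on a neighborhood of $\Theta$ and $|\varphi|\le\bar v$. Symbols with negative time index are fixed arbitrarily.
\end{assumption}

We call the controller \emph{fixed} if $\varphi$ does not depend on $\theta$. An i.i.d.\ excitation with finitely many values is covered. Indeed, we may append it to the symbol, which only multiplies the functions $\kappa_j$ by constants. Adaptive thresholds are covered by the term $Dv_t$.

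Let $\mathbf X=\cY^{\mathbb N}$ be the space of records $\omega=(y_{-1},y_{-2},\dots)$, and put $X_n=(Y_{n-1},Y_{n-2},\dots)$. For a function $f$ on $\mathbf X$ let $\var_kf$ be the supremum of $|f(\omega)-f(\omega')|$ over records that agree in their first $k\ge0$ entries. Let $\cH$ be the Banach algebra of functions with finite norm
\[
\|f\|=\sup|f|+[f],\qquad [f]=\sup_{k\ge0}\rho^{-k}\var_kf .
\]
Vector-valued functions are treated componentwise.

Take a constant model parameter $\vartheta$, a constant controller parameter $\theta$, a record $\omega$ and a next symbol $y_0=j$. These determine the inputs $v_t$, $t\le0$. Define the stationary predictor
\[
g(\vartheta,\theta;j\,|\,\omega)=\lim_{s\to-\infty}p_{s,0}.
\]
By Theorem \ref{th:forget} and the chain rule, the logarithms converge uniformly, with all derivatives in $(\vartheta,\theta)$, at rate $\rho^{|s|}$. Moreover, $p_{-k,0}$ depends only on the first $k+k_0$ entries of $\omega$. Hence
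\begin{equation}\label{eq:g}
\log g\text{ and each of its derivatives in }(\vartheta,\theta)\text{ are bounded in }\cH,\text{ uniformly on }\Theta\times\Theta .
\end{equation}
Put $g_\theta=g(\theta^*,\theta;\cdot\,|\,\cdot)$, and let $j\omega$ be the record obtained by placing $j$ in front of $\omega$. The frozen chain has the transition operator
\[
(P_\theta^*f)(\omega)=\sum_{j\in\cY}g_\theta(j\,|\,\omega)f(j\omega).
\]

\begin{theorem}\label{th:poisson}
Let Assumptions \ref{as:sys}--\ref{as:ctrl} hold. Each $P_\theta$ has a unique invariant probability measure $\mu_\theta$, which has full support. There is an $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:gap}
\|P_\theta^{*n}f-\mu_\theta(f)\|\le C\alpha^n\|f\|\qquad(f\in\cH,\ \theta\in\Theta).
\end{equation}
If $\theta\mapsto f_\theta$ is Lipschitz from $\Theta$ to $\cH$, then \eqref{eq:poisson} has a unique solution $u_\theta\in\cH$ with $\mu_\theta(u_\theta)=0$, and
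\[
|\mu_\theta(f_\theta)-\mu_{\theta'}(f_{\theta'})|+\|u_\theta-u_{\theta'}\|\le C_f|\theta-\theta'| .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: contraction.} We combine the argument of Doeblin and Fortet \cite{DF} with a tilted seminorm, in the spirit of \cite{HM}. Let $Q_n(w\,|\,\omega)$ be the probability that the chain started from $\omega$ next produces the word $w$ of length $n$. Suppose that $\omega$ and $\omega'$ agree in their first $k$ entries. Summing the variations of $\log g_\theta$ gives
\begin{equation}\label{eq:ratio}
|\log Q_n(w\,|\,\omega)-\log Q_n(w\,|\,\omega')|\le C_g\rho^k
\end{equation}
for all $n$ and $w$, with a constant $C_g>0$. The two words can therefore be coupled to coincide with probability at least $\exp(-C_g\rho^k)$. When they do, the new records agree in $n+k$ entries. Thus
\[
\var_kP_\theta^{*n}f\le\rho^{n+k}[f]+(1-e^{-C_g\rho^k})\var_0f .
\]
With $\alpha_0=e^{-C_g}$ this yields
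\[
\var_0P_\theta^{*n}f\le\rho^n[f]+(1-\alpha_0)\var_0f,\qquad [P_\theta^{*n}f]\le\rho^n[f]+C_g\var_0f .
\]
Let $\beta_0=\alpha_0/(2C_g)$ and $\tn f=\var_0f+\beta_0[f]$. Then
\[
\tn{P_\theta^{*n}f}\le(1-\alpha_0/2)\var_0f+(1+\beta_0)\rho^n[f].
\]
So all powers of $P_\theta^*$ are uniformly bounded in this seminorm, and one fixed power contracts it by the factor $1-\alpha_0/2$. Hence $\tn{P_\theta^{*n}f}\le C\alpha^n\tn f$.

\emph{Step 2: existence and uniqueness.} An invariant measure exists because $\mathbf X$ is compact and the kernel is Feller. Since $|P_\theta^{*n}f-\mu_\theta(f)|\le\var_0P_\theta^{*n}f$, we get \eqref{eq:gap}. Cylinder indicators belong to $\cH$, so $\mu_\theta$ is unique. Each cylinder of length $k$ has measure at least $e^{-C_0k}$. The series $u_\theta=\sum_{n\ge0}(P_\theta^{*n}f_\theta-\mu_\theta(f_\theta))$ converges in $\cH$, solves \eqref{eq:poisson} and satisfies $\|u_\theta\|\le C\|f_\theta\|$. By \eqref{eq:gap}, two solutions in $\cH$ differ by a constant.

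\emph{Step 3: Lipschitz continuity.} By \eqref{eq:g}, the operator norm of $P_\theta^*-P_{\theta'}^*$ on $\cH$ is at most $C|\theta-\theta'|$. Hence $\tilde f=f_\theta-f_{\theta'}+(P_\theta^*-P_{\theta'}^*)u_{\theta'}$ has norm $O(|\theta-\theta'|)$. Subtracting the two Poisson equations gives
\[
(I-P_\theta^*)(u_\theta-u_{\theta'})=\tilde f-\bigl(\mu_\theta(f_\theta)-\mu_{\theta'}(f_{\theta'})\bigr).
\]
Integration against $\mu_\theta$ shows that the bracket equals $\mu_\theta(\tilde f)$, which proves the first bound. By Step 2, $u_\theta-u_{\theta'}$ is within $C\|\tilde f\|$ of the constant $\mu_\theta(u_\theta-u_{\theta'})=(\mu_{\theta'}-\mu_\theta)(u_{\theta'})$. This constant is $O(|\theta-\theta'|)$, by the first bound applied to the fixed function $u_{\theta'}$.
\end{proof}

\begin{corollary}\label{cor:psi}
Let Assumptions \ref{as:sys}--\ref{as:ctrl} hold and let $\theta_t\equiv\theta$. As $n\to\infty$, the process $(Y_{n+t})_t$ converges in law to the stationary symbol process $(Y_t^\circ)$ of the chain $P_\theta$. The latter is exponentially $\psi$-mixing: for every event $E\in\sigma(Y_t^\circ:t\ge n)$,
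\[
|\Pb(E\mid Y_t^\circ,\ t<0)-\Pb(E)|\le C\alpha^n\,\Pb(E).
\]
\end{corollary}

Quantization thus improves mixing. A stationary Gaussian sequence is not even $\phi$-mixing unless it is finitely dependent \cite[Section 17.3]{IL}.

We now let the controller parameter move. Put $\cF_n=\sigma(Y_0,\dots,Y_{n-1})$ and
\[
\gamma_n=(n+n_0)^{-2/3},\qquad \varepsilon_n=\gamma_n+\rho^n .
\]
Throughout, $n_0\ge2$ is so large that $(1+3C_1)\gamma_0\le\delta$. This requirement does not involve $\theta^*$, and the constants $C$ below do not depend on $n_0$.

\begin{definition}
A \emph{tuning sequence} is a sequence of $\cF_n$-measurable $\theta_n\in\Theta$ such that $|\theta_{n+1}-\theta_n|\le(1+3C_1)\gamma_n$.
\end{definition}

The inputs are functions of past symbols. Hence the closed-loop probability of a word equals its open-loop probability under the inputs that this word generates. In particular, $\Pb(Y_n=j\mid\cF_n)$ is $p_{0,n}$ evaluated at the constant parameter $\theta^*$ and the realized inputs. Since $\gamma_t\le(1+n-t)\gamma_n$ for $t\le n$, a tuning sequence satisfies
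\begin{equation}\label{eq:slow}
\sum_{t=0}^n\rho^{\,n-t}|\theta_t-\theta_n|\le C\gamma_n .
\end{equation}
By Corollary \ref{cor:lip} and Theorem \ref{th:forget}, we may therefore replace every $\theta_t$ by $\theta_n$, and the finite past by the record $X_n$, at a cost $O(\varepsilon_n)$. This applies to $\lambda_{0,n}$ and to each of its derivatives. We call this operation \emph{freezing}. For example,
\begin{equation}\label{eq:freeze}
|\Pb(Y_n=j\mid\cF_n)-g_{\theta_n}(j\,|\,X_n)|\le C\varepsilon_n .
\end{equation}

\begin{lemma}\label{lem:dec}
Let Assumptions \ref{as:sys}--\ref{as:ctrl} hold and let $(\theta_n)$ be a tuning sequence. Let $\theta\mapsto U_\theta(j,\cdot)$ be Lipschitz into $\cH$ for each $j$. Let $U_n$ be $\cF_{n+1}$-measurable, with $|U_n-U_{\theta_n}(Y_n,X_n)|\le C\varepsilon_n$. Put $f_\theta=\sum_jg_\theta(j\,|\,\cdot)U_\theta(j,\cdot)$ and $\bar U(\theta)=\mu_\theta(f_\theta)$, and let $w_n=u_{\theta_n}(X_n)$ with $u_\theta$ from Theorem \ref{th:poisson}. Then
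\begin{equation}\label{eq:dec}
U_n=\bar U(\theta_n)+\xi_{n+1}+w_n-w_{n+1}+O(\varepsilon_n),
\end{equation}
where the $\xi_{n+1}$ are bounded martingale differences and the error bound is deterministic. Consequently $\sum_{t<n}(U_t-\bar U(\theta_t))=O(\sqrt{n\log n})$ almost surely.
\end{lemma}

\section{Maximum Likelihood Estimation}\label{sec:ml}

Write $\lambda_t(\vartheta)$ for $\lambda_{0,t}$ evaluated at the constant parameter $\vartheta$ and at the realized inputs and symbols. The exact log-likelihood and the score are
\[
\Lambda_n(\vartheta)=\sum_{t<n}\lambda_t(\vartheta),\qquad S_n=\sum_{t<n}s_t,\qquad s_t=\nabla\lambda_t(\theta^*).
\]
Let $\hat\theta_n$ maximize $\Lambda_n$ over $\Theta$. The Kullback--Leibler rate and the Fisher information rate under the controller parameter $\theta$ are
\[
\cK(\vartheta,\theta)=\mu_\theta\Bigl(\sum_jg_\theta\log\frac{g_\theta}{g(\vartheta,\theta)}\Bigr),\qquad
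\cI(\theta)=\mu_\theta\Bigl(\sum_jg_\theta\,\bigl(\nabla_\vartheta\log g\,\nabla_\vartheta\log g^\top\bigr)(\theta^*,\theta)\Bigr).
\]
Both are Lipschitz continuous, by \eqref{eq:g} and Theorem \ref{th:poisson}. We write $\cI=\cI(\theta^*)$.

\begin{assumption}[Nonsingular Information]\label{as:info}
The point $\theta^*$ is interior to $\Theta$, and $\cI$ is nonsingular.
\end{assumption}

\begin{assumption}[Identifiability]\label{as:id}
For all $\theta,\vartheta\in\Theta$ with $\vartheta\ne\theta^*$, the predictors $g(\vartheta,\theta;\cdot\,|\,\cdot)$ and $g(\theta^*,\theta;\cdot\,|\,\cdot)$ are not identical.
\end{assumption}

Let $E^*=\{\theta_n\to\theta^*\}$. For a fixed controller the tuning sequence has no effect on the data. In the next theorem we may then take $\theta_n\equiv\theta^*$, so that $E^*$ is the sure event.

\begin{theorem}\label{th:ml}
Let Assumptions \ref{as:sys}--\ref{as:ctrl} hold and let $(\theta_n)$ be a tuning sequence.
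\begin{enumerate}
\item[(a)] Let Assumption \ref{as:info} hold. If $\Pb(E^*)>0$, then $S_n/\sqrt n\Rightarrow N(0,\cI)$ conditionally on $E^*$. If $\Pb(E^*)=1$, the model is locally asymptotically normal: for every $\tau\in\R^d$, almost surely,
\[
\Lambda_n(\theta^*+\tau/\sqrt n)-\Lambda_n(\theta^*)=\ip{\tau}{S_n}/\sqrt n-\tfrac12\ip{\tau}{\cI\tau}+o(1).
\]
\item[(b)] Let Assumption \ref{as:id} hold. Then $\hat\theta_n\to\theta^*$ almost surely. Moreover, for every $r>0$ and every sufficiently fine finite net in $\Theta$, the maximizers of $\Lambda_n$ over the net are almost surely eventually within $r$ of $\theta^*$. The mesh needed does not depend on the tuning sequence.
\item[(c)] Let both assumptions hold. Then, almost surely on $E^*$,
\begin{equation}\label{eq:mle}
\hat\theta_n-\theta^*=\bigl(\cI^{-1}+O(\eta_n)\bigr)\frac{S_n}{n},\qquad
\eta_n=\sqrt{\frac{\log n}{n}}+\frac1n\sum_{t<n}|\theta_t-\theta^*| .
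\end{equation}
If $\Pb(E^*)>0$, then $\sqrt n(\hat\theta_n-\theta^*)\Rightarrow N(0,\cI^{-1})$ conditionally on $E^*$.
\end{enumerate}
\end{theorem}

Under local asymptotic normality, an estimator equal to $\theta^*+\cI^{-1}S_n/n+o_{\Pb}(n^{-1/2})$ is regular and attains the bound of H\'ajek's convolution theorem \cite[Chapter 8]{vdV}. This is what we mean by \emph{efficient}.

\begin{proof}
(a) The $s_t$ are bounded martingale differences. By freezing, Lemma \ref{lem:dec} applies to $s_ts_t^\top$ and to $-\nabla^2\lambda_t(\theta^*)$. Both have the mean $\bar U(\theta)=\cI(\theta)$, because $\sum_j\nabla^2_\vartheta g=0$. Hence, almost surely,
\begin{equation}\label{eq:hess}
\frac1n\sum_{t<n}s_ts_t^\top=\cI+O(\eta_n),\qquad -\frac1n\nabla^2\Lambda_n(\theta^*)=\cI+O(\eta_n).
\end{equation}
To condition on $E^*$ we use a device from \cite{Fort}. Let $\iota_t=\mathbf 1\{\Pb(E^*\mid\cF_t)>1/2\}$. By L\'evy's zero--one law, $\iota_t=\mathbf 1_{E^*}$ for all large $t$. The martingale $\sum_{t<n}\iota_ts_t$ has bounded increments, and its quadratic variation divided by $n$ tends to $\mathbf 1_{E^*}\cI$. By the martingale central limit theorem \cite[Theorem 3.2]{HH}, after division by $\sqrt n$ it converges stably to the normal mixture with this covariance. On $E^*$ it differs from $S_n$ by finitely many terms, which proves the first claim. The second follows from \eqref{eq:hess} and Taylor's formula, since the third derivatives of $\Lambda_n$ are at most $C_3n$.

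(b) For each fixed $\vartheta$, Lemma \ref{lem:dec} gives
\[
\Lambda_n(\vartheta)-\Lambda_n(\theta^*)=-\sum_{t<n}\cK(\vartheta,\theta_t)+o(n)\quad\text{almost surely}.
\]
Both sides, divided by $n$, are equi-Lipschitz in $\vartheta$, so the error is uniform over $\Theta$. The predictors are continuous in $\omega$ and $\mu_\theta$ has full support. Assumption \ref{as:id} thus gives $\cK(\vartheta,\theta)>0$ for $\vartheta\ne\theta^*$. By compactness, $\cK\ge k_r>0$ on $\{|\vartheta-\theta^*|\ge r\}\times\Theta$, and consistency follows. A net of mesh less than $k_r/(2C_1)$ contains a point at which $\Lambda_n\ge\Lambda_n(\theta^*)-nk_r/2$. This proves the statement on nets.

(c) For large $n$ the point $\hat\theta_n$ is interior, so
\[
0=S_n/n-\bigl(\cI+O(\eta_n)+O(|\hat\theta_n-\theta^*|)\bigr)(\hat\theta_n-\theta^*).
\]
Azuma's inequality gives $S_n=O(\sqrt{n\log n})$. On $E^*$ we have $\eta_n\to0$, so first $|\hat\theta_n-\theta^*|=O(\eta_n)$, and then \eqref{eq:mle}. The limit law follows from (a).
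\end{proof}

\section{Analysis of the Recursive Estimator}\label{sec:rml}

The on-line filter $\pi_t$ is a probability measure on the state space of \eqref{eq:sys}. It starts from the unit mass at zero and is updated with the current estimate:
\begin{equation}\label{eq:filter}
\pi_{t+1}(f)\ \propto\ \int\pi_t(\dd x)\,\E\bigl[f(A_tx+B_tv_t+K_te)\,\kappa_{Y_t}(G_tx+D_tv_t+L_te)\bigr].
\end{equation}
The expectation is over a standard Gaussian $e$, and the normalizing constant is $p_{0,t}(\bt,\bv)$. The derivative of the filter, acting on smooth test functions, is propagated by the linearization of \eqref{eq:filter} in $(\theta_t,\pi_t)$. By the chain rule, this amounts to differentiating under a common shift of $\theta_0,\dots,\theta_t$. The gradient produced by the two recursions is therefore
\begin{equation}\label{eq:H}
H_n=\nabla_\tau\,\lambda_{0,n}(\theta_0+\tau,\dots,\theta_n+\tau;\bv)\big|_{\tau=0},
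\end{equation}
and we take \eqref{eq:H} as its definition. For a deterministic $\theta_0\in\Theta$ we study
\begin{equation}\label{eq:rml}
\theta_{n+1}=\Pi_\Theta\bigl(\theta_n+\gamma_n(H_n+d_n)\bigr),\qquad \bar\theta_n=\frac1n\sum_{t<n}\theta_t ,
\end{equation}
with averaging as in \cite{PJ}. The same $\theta_n$ is used in the controller.

The \emph{plain} recursion has $d_n=0$. Since the likelihood may have spurious local maxima, we also consider a \emph{guided} recursion. It uses an auxiliary estimate, a classical idea in efficient recursive estimation \cite{Fab}. Let $\tilde\theta_n$ be an $\cF_n$-measurable \emph{pilot}, and let $(r_n)$ be deterministic and non-increasing, with $\inf_n(n+1)^{1/4}r_n>0$. Put
\[
d_n=(1+2|H_n|)\,\frac{\tilde\theta_n-\theta_n}{|\tilde\theta_n-\theta_n|}\quad\text{if }|\tilde\theta_n-\theta_n|>r_n,\qquad d_n=0\quad\text{otherwise}.
\]
If the sequence is admissible up to time $n$, then $|H_n|\le C_1$ by Theorem \ref{th:forget}, and the next increment is at most $(1+3C_1)\gamma_n\le\delta$. By induction, both recursions produce tuning sequences.

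The frozen gradient and the mean field are
\[
H_\theta(j,\omega)=\nabla_\vartheta\log g(\vartheta,\theta;j\,|\,\omega)\big|_{\vartheta=\theta},\qquad
h(\theta)=\mu_\theta\Bigl(\sum_jg_\theta(j\,|\,\cdot)H_\theta(j,\cdot)\Bigr).
\]
By freezing, Lemma \ref{lem:dec} applies to $H_n$ and gives
\begin{equation}\label{eq:Hdec}
H_n=h(\theta_n)+\xi_{n+1}+w_n-w_{n+1}+O(\varepsilon_n).
\end{equation}

\begin{lemma}\label{lem:h}
Under Assumptions \ref{as:sys}--\ref{as:ctrl}, we have $h(\theta)=-\cI(\theta-\theta^*)+O(|\theta-\theta^*|^2)$ and $|\xi_{n+1}-s_n|\le C(|\theta_n-\theta^*|+\varepsilon_n)$. For a fixed controller, $\cK$ depends on $\vartheta$ only and $h=-\nabla\cK$.
\end{lemma}

Under Assumption \ref{as:info} we can therefore fix $\delta_1>0$ and $c_1\in(0,1/2]$ such that
\begin{equation}\label{eq:local}
\ip{\theta-\theta^*}{h(\theta)}\le-c_1|\theta-\theta^*|^2\qquad\text{for }|\theta-\theta^*|\le\delta_1 .
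\end{equation}
We call the guidance \emph{valid} if $\lim r_n\le\delta_1/4$ and, almost surely, $|\tilde\theta_n-\theta^*|\le r_n/10$ for all large $n$.

\begin{theorem}\label{th:rml}
Let Assumptions \ref{as:sys}--\ref{as:ctrl} hold. In (b)--(d) let Assumption \ref{as:info} hold as well.
\begin{enumerate}
\item[(a)] For a fixed controller, the plain recursion converges almost surely to the stationary set $\{\theta\in\Theta:\ip{h(\theta)}{\vartheta-\theta}\le0\text{ for all }\vartheta\in\Theta\}$.
\item[(b)] For the plain recursion with $|\theta_0-\theta^*|\le\delta_1/2$ and $n_0$ large enough, $\Pb(E^*)\ge1-4/n_0$. For the guided recursion with valid guidance and any $\theta_0$, we have $\Pb(E^*)=1$, and almost surely $d_n\ne0$ only finitely often.
\item[(c)] For the plain recursion, and for the guided one with valid guidance, almost surely on $E^*$,
\begin{equation}\label{eq:rep}
\bar\theta_n-\theta^*=\cI^{-1}S_n/n+O(n^{-2/3}\log n).
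\end{equation}
If $\Pb(E^*)>0$, then $\sqrt n(\bar\theta_n-\theta^*)\Rightarrow N(0,\cI^{-1})$ conditionally on $E^*$.
\item[(d)] Let also Assumption \ref{as:id} hold. Then valid guidance is obtained from any constant radius $r_n\equiv r\le\delta_1/4$, with $\tilde\theta_n$ maximizing $\Lambda_n$ over a sufficiently fine finite net. With any valid guidance, $\bar\theta_n$ is efficient and $\bar\theta_n-\hat\theta_n=O(n^{-2/3}\log n)$ almost surely.
\end{enumerate}
\end{theorem}

The pilot in (d) is itself recursive, as it requires only finitely many filters with constant parameters. Note also that $\cI$ is the information rate under the controller tuned to the \emph{true} parameter. Tuning the controller on line thus costs nothing in asymptotic covariance.

\begin{proof}
\emph{Step 1: proof of (a).} We use the envelope argument of Davis and Drusvyatskiy \cite{DD}. Let $k>0$ exceed twice the Lipschitz constant of $h$, and put
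\[
N(\theta)=\min_{\vartheta\in\Theta}\bigl(\cK(\vartheta)+\tfrac k2|\vartheta-\theta|^2\bigr).
\]
The problem is strongly convex, so its minimizer $T(\theta)$ is unique and Lipschitz in $\theta$. The fixed points of $T$ form the stationary set. The optimality condition gives $\ip{h(T(\theta))}{T(\theta)-\theta}\ge k|T(\theta)-\theta|^2$. Thus $q_n=T(\theta_n)-\theta_n$ satisfies $\ip{h(\theta_n)}{q_n}\ge\frac k2|q_n|^2$. Inserting $\vartheta=T(\theta_n)$ in the definition of $N(\theta_{n+1})$, and using that $\Pi_\Theta$ is non-expansive, we get
\[
N(\theta_{n+1})\le N(\theta_n)-k\gamma_n\ip{q_n}{H_n}+C\gamma_n^2 .
\]
The series $\sum\gamma_n\ip{q_n}{H_n-h(\theta_n)}$ converges almost surely. This follows from \eqref{eq:Hdec}, martingale convergence and summation by parts, since $|q_{n+1}-q_n|\le C\gamma_n$ and $\sum\gamma_n^2<\infty$. As $N$ is bounded, $\sum\gamma_n|q_n|^2<\infty$. Together with $|q_{n+1}-q_n|\le C\gamma_n$ and $\sum\gamma_n=\infty$, this forces $q_n\to0$, and (a) follows.

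\emph{Step 2: a local estimate.} Let $\Delta_n=\theta_n-\theta^*$. Call the time $n$ \emph{good} if $|\Delta_n|\le\delta_1$ and $\ip{\Delta_n}{d_n}\le0$. Put $R_n=(|\Delta_n|^2+\gamma_n)^{1/2}$, and from now on let $q_n=\Delta_n/R_n$. Then $|q_n|\le1$ and $|q_{n+1}-q_n|\le C\sqrt{\gamma_n}$. The projection does not increase the distance to $\theta^*$, and the square root is concave. Hence
\[
R_{n+1}\le R_n+\gamma_n\ip{q_n}{H_n+d_n}+C\gamma_n^{3/2}.
\]
At a good time, \eqref{eq:local} gives $\ip{q_n}{h(\theta_n)}\le-c_1R_n+c_1\sqrt{\gamma_n}$. Let $\tilde R_n=R_n+\gamma_n\ip{q_n}{w_n}$. By \eqref{eq:Hdec}, at good times,
\begin{equation}\label{eq:R}
\tilde R_{n+1}\le(1-c_1\gamma_n)\tilde R_n+\gamma_n\ip{q_n}{\xi_{n+1}}+C\gamma_n(\sqrt{\gamma_n}+\rho^n).
\end{equation}
Let $Z_n$ solve \eqref{eq:R} with equality at \emph{all} times, with $Z_0=0$. It is a sum with the deterministic weights $\alpha_{t,n}=\gamma_t\prod_{t<i<n}(1-c_1\gamma_i)$. Since $\gamma_n/\gamma_{n+1}=1+o(\gamma_n)$, induction on $n$ gives
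\[
\sum_{t<n}\alpha_{t,n}^2\le C\gamma_n,\qquad \sum_{t<n}\alpha_{t,n}\sqrt{\gamma_t}\le C\sqrt{\gamma_n}.
\]
The Cauchy--Schwarz inequality then gives $\sum_t\alpha_{t,n}\rho^t\le C\sqrt{\gamma_n}$. By Azuma's inequality, for a suitable $C$ the bound
\begin{equation}\label{eq:Z}
|Z_n|\le C\sqrt{\gamma_n\log(n+n_0)}
\end{equation}
fails with probability at most $2(n+n_0)^{-2}$. So \eqref{eq:Z} holds for all large $n$ almost surely, and for all $n$ with probability at least $1-4/n_0$. If the times $n_1,\dots,n-1$ are good, then
\begin{equation}\label{eq:compare}
|\Delta_n|\le|Z_n|+C\gamma_n+|\tilde R_{n_1}-Z_{n_1}|\prod_{n_1\le i<n}(1-c_1\gamma_i).
\end{equation}
In particular, almost surely on the event that all large times are good,
\begin{equation}\label{eq:rate}
|\Delta_n|=O(n^{-1/3}\sqrt{\log n}).
\end{equation}

\emph{Step 3: proof of (b).} Consider the plain recursion with $|\Delta_0|\le\delta_1/2$ and $n_0$ large. If \eqref{eq:Z} holds for all $n$, then \eqref{eq:compare} with $n_1=0$ shows by induction that all times are good. This proves the first claim.

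For the guided recursion, take $n$ so large that $|\tilde\theta_n-\theta^*|\le r_n/10$. If $d_n\ne0$, then $|\tilde\theta_n-\theta^*|\le|\tilde\theta_n-\theta_n|/10$, and so $\ip{\Delta_n}{d_n}\le-|\Delta_n||d_n|/2$. It follows that $\ip{\Delta_n}{H_n+d_n}\le-|\Delta_n|/2$. For large $n$, the inequality $|\Delta_n|\ge\delta_1/2$ implies $d_n\ne0$, and therefore
\[
|\Delta_{n+1}|^2\le|\Delta_n|^2-\gamma_n|\Delta_n|+C\gamma_n^2\le|\Delta_n|^2-\gamma_n\delta_1/4 .
\]
Since $\sum\gamma_n=\infty$ and the increments tend to zero, $|\Delta_n|\le\delta_1$ from some time on. Thus all large times are good, and \eqref{eq:rate} holds. It gives $|\Delta_n|=o(r_n)$, so $d_n=0$ eventually.

\emph{Step 4: proof of (c) and (d).} On $E^*$ all large times are good, so \eqref{eq:rate} holds. Moreover $H_t=(\Delta_{t+1}-\Delta_t)/\gamma_t$ for large $t$, because $\theta^*$ is interior. Summation by parts gives $\sum_{t<n}H_t=O(n^{1/3}\sqrt{\log n})$. On the other hand, \eqref{eq:Hdec}, \eqref{eq:rate} and Lemma \ref{lem:h} give
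\[
\sum_{t<n}H_t=-\cI\sum_{t<n}\Delta_t+S_n+\sum_{t<n}(\xi_{t+1}-s_t)+O(n^{1/3}\log n).
\]
The last sum is a square-integrable martingale. Its predictable variation is $O(n^{1/3}\log n)$ on $E^*$, by Lemma \ref{lem:h}. By the strong law for martingales, the sum itself is of at most this order. This proves \eqref{eq:rep}, and the limit law follows from Theorem \ref{th:ml}(a).

The validity of the pilot in (d) is Theorem \ref{th:ml}(b). Finally, \eqref{eq:rate} gives $\eta_n=O(n^{-1/3}\sqrt{\log n})$ in \eqref{eq:mle}, and comparison with \eqref{eq:rep} completes the proof.
\end{proof}

\begin{remark}[Finite windows]
The proof remains valid if $H_n$ is replaced by any $\cF_{n+1}$-measurable vector of norm at most $C_1$ that differs from it by $O(\gamma_n)$. By Theorem \ref{th:forget} and \eqref{eq:slow}, one such vector is the gradient of $\lambda_{(n-k_n)^+,n}$ at the constant parameter $\theta_n$, provided that $\rho^{k_n}\le\gamma_n$. So the filter may be replaced by Gaussian integrals of dimension $O(\log n)$ without loss of efficiency.
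\end{remark}

\begin{remark}[Initial state]
Suppose that the true system starts from an arbitrary $x_0$, independent of the noise, while the estimators still use $x_0=0$. By \eqref{eq:stack}, this is the same as shifting the innovations by the square-summable sequence $-\Xi x_0$. The law of the data is then absolutely continuous with respect to the law treated above. The almost sure statements persist, and so do the limit laws, since the convergence was stable. This covers stationary data.
\end{remark}

\section{Identification of ARMAX Systems from One-Bit Data}\label{sec:armax}

Consider the scalar system
\begin{equation}\label{eq:armax}
\fa(\mathsf B)z_t=\fb(\mathsf B)v_t+\fc(\mathsf B)e_t ,
\end{equation}
of which we observe only $v_t$ and $\sign z_t$. Here $\mathsf B$ is the backward shift, the polynomials have degrees at most $n_a,n_b,n_c$, and $\fa(0)=\fc(0)=1$. The variance of $e_t$ is normalized to one, since signs carry no information on scale. The input is i.i.d., independent of $(e_t)$, and takes finitely many values, at least two. It may also be absent, in which case $\fb$ is omitted.

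The polynomials $\fa$ and $\fc$ have no zeros in the closed unit disc. We describe them by their reflection coefficients, which are smooth coordinates ranging over an open cube \cite{BS}. Together with the coefficients of $\fb$ they form $\theta$. Let $\Theta$ be a compact box in these coordinates, with $\theta^*$ in its interior. The standard realization of \eqref{eq:armax} satisfies Assumptions \ref{as:sys}--\ref{as:ctrl}, with $Y_t=(\sign z_t,v_{t+1})$ and a fixed controller. Let $\varrho_k(\theta)$ be the autocorrelations of the stationary noise $(\fc/\fa)(\mathsf B)e_t$, and let $\sigma^2(\theta)$ be its variance.

\begin{theorem}\label{th:armax}
Suppose that the true polynomials $\fa,\fc$ are coprime and that $\deg\fa=n_a$ or $\deg\fc=n_c$. Then Assumptions \ref{as:info} and \ref{as:id} hold. Hence the maximum likelihood estimator, and the averaged recursive estimator with valid guidance, are strongly consistent, asymptotically normal and efficient.

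If there is no input, valid guidance is obtained with $r_n=(n+1)^{-1/4}$ as follows. Let $\tilde\theta_n\in\Theta$ be a least squares fit of $\frac2\pi\arcsin\varrho_k(\theta)$ to the running averages of $Y_tY_{t-k}$, $1\le k\le n_a+n_c$.
\end{theorem}

\begin{proof}
A dot denotes the derivative at $\theta^*$ in a direction $\tau$.

\emph{Step 1: correlations determine the noise model.} Suppose that $(\fa',\fc')$ has the true autocorrelations. Then $|\fc'\fa/(\fc\fa')|$ is constant on the unit circle. This quotient is analytic and free of zeros in the closed disc, and equals one at the origin. Hence $\fc'\fa=\fc\fa'$. By coprimality, $(\fa',\fc')$ is a polynomial multiple of $(\fa,\fc)$. By the degree condition the multiplier is constant, hence equal to one.

Similarly, if $\dot\varrho_k=0$ for all $k$, then $\dot\fc/\fc-\dot\fa/\fa$ has constant real part on the circle. It is analytic in the closed disc and vanishes at the origin, so it is zero. As before, $(\dot\fa,\dot\fc)$ is a constant multiple of $(\fa,\fc)$, and $\dot\fa(0)=0$ gives $\dot\fa=\dot\fc=0$.

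\emph{Step 2: word probabilities determine $\theta$.} Let $Q_w(\theta)$ be the stationary probability of the word $w$ when the true parameter is $\theta$. Given the whole input sequence, the stationary output is Gaussian with mean $m_t=(\fb/\fa)(\mathsf B)v_t$. With $\Phi$ and $\Phi_2$ the standard normal distribution functions in one and two dimensions,
\[
\Pb(z_0>0\mid\bv)=\Phi(m_0/\sigma),\qquad
\Pb(z_0>0,z_k>0\mid\bv)=\Phi_2(m_0/\sigma,m_k/\sigma;\varrho_k).
\]
The integrals of these functions over input cylinders are finite sums of the $Q_w$. So if $Q_w(\theta)=Q_w(\theta^*)$ for all $w$, these functions agree almost surely at $\theta$ and $\theta^*$. If $\dot Q_w=0$ for all $w$, their derivatives vanish almost surely.

Now $\Phi'>0$, and $\partial\Phi_2/\partial\varrho$ is the bivariate normal density, which is positive. In the first case $m_0/\sigma$ and all $\varrho_k$ therefore have their true values. Step 1 identifies $\fa$, $\fc$ and $\sigma$. Then $m_0$ identifies $\fb$, because the input is i.i.d.\ with positive variance. Thus $\theta=\theta^*$. In the second case the same reasoning gives $\tau=0$.

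\emph{Step 3: the two assumptions.} If the stationary predictors at $\vartheta$ and $\theta^*$ coincide, then so do the stationary laws, by Theorem \ref{th:poisson} and Corollary \ref{cor:psi}. Step 2 gives $\vartheta=\theta^*$, which is Assumption \ref{as:id}.

Given $\tau\ne0$, choose $w$ with $\dot Q_w\ne0$, and let $T_n$ count the occurrences of $w$ in $Y_0,\dots,Y_{n-1}$. The conditional mean and covariance of a block of outputs, and their derivatives in $\theta$, approach their stationary values exponentially fast. The limiting covariance is nonsingular. Hence the derivative of $\E_\theta T_n$ in the direction $\tau$ is $n\dot Q_w+O(1)$. This derivative equals $\operatorname{Cov}(T_n,\ip{\tau}{S_n})$. By \eqref{eq:dec}, $\operatorname{Var}T_n\le Cn$. By \eqref{eq:hess} with $\theta_n\equiv\theta^*$ and bounded convergence, $\operatorname{Var}\ip{\tau}{S_n}=n\ip{\tau}{\cI\tau}+o(n)$. The Cauchy--Schwarz inequality gives $\dot Q_w^2\le C\ip{\tau}{\cI\tau}$, which proves Assumption \ref{as:info}.

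\emph{Step 4: the pilot.} With $\mathsf B$ acting on $k$, we have $\fa(\mathsf B)\varrho_k=0$ for $k>n_c$. For $k>n_a+n_c$, the sequence $\varrho_k(\theta)-\varrho_k(\theta^*)$ is therefore annihilated by the product of the two autoregressive polynomials, and $\dot\varrho_k$ by $\fa^2$. Both sequences are even in $k$ and vanish at $k=0$. If either vanishes for $1\le k\le n_a+n_c$, it vanishes identically. By Step 1 and compactness,
\[
\max_{1\le k\le n_a+n_c}|\arcsin\varrho_k(\theta)-\arcsin\varrho_k(\theta^*)|\ge c|\theta-\theta^*|\qquad(\theta\in\Theta).
\]
By the arcsine law \cite{VM} and Lemma \ref{lem:dec}, the running averages are within $O(\sqrt{\log n/n})$ of $\frac2\pi\arcsin\varrho_k(\theta^*)$ almost surely. Hence $|\tilde\theta_n-\theta^*|=O(\sqrt{\log n/n})=o(r_n)$.
\end{proof}

\section{Discussion}

For quantized linear Gaussian systems, convexity of the cells can play the part that drift and minorization play in \cite{CCGGR}. It bounds the conditional state whatever is observed, and it makes the predictor forget at a deterministic rate. The Poisson equation then has a Lipschitz continuous solution. With the usual identifiability and information conditions, this leads to an efficient recursive estimator, in open or closed loop.

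The results have clear limits. The uniform bounds use a finite alphabet and a stable plant, and Proposition \ref{prop:zero} shows that zeros on the unit circle call for a different theory. We have not shown that the plain recursion finds $\theta^*$ from every starting point. Global convergence to $\theta^*$ uses a pilot, and the radius and mesh that suffice in Theorem \ref{th:rml}(d) depend on the true system. Finally, the filter, or the Gaussian integrals that replace it, is evaluated exactly or to within $O(\gamma_n)$. A particle approximation with a fixed number of particles is not covered.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Let $V_t\ge0$ be the lower semicontinuous hull of the convex function $-\log\kappa_{y_t}$. The two differ only on a Lebesgue null set. For $\epsilon>0$ consider the Moreau envelope
\[
V_t^\epsilon(\zeta)=\inf_{\zeta'}\bigl(V_t(\zeta')+|\zeta-\zeta'|^2/(2\epsilon)\bigr).
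\]
It is non-negative and convex, has a Lipschitz gradient, and increases to $V_t$ as $\epsilon\downarrow0$. We use it for $V_t$ tilted at $a_t$, in order to keep the gradient there. Namely, let $\tilde V_t=V_t-V_t(a_t)-\ip{\sigma_t}{\cdot-a_t}$, which is non-negative and vanishes at $a_t$, and put
\[
V^\epsilon(z)=\sum_t\tilde V_t^\epsilon(z_t)+\ip{\sigma}{z}.
\]
Then $\nabla V^\epsilon(a)=\sigma$. Let $\nu_\beta^\epsilon$ be \eqref{eq:nu} with $e^{-V^\epsilon}$ in place of the product. By dominated convergence, $\nu_\beta^\epsilon\to\nu_\beta$ in total variation. Since $V^\epsilon$ is a sum of convex functions of the separate blocks,
\begin{equation}\label{eq:mono}
\ip{W(z-z')}{W(\nabla V^\epsilon(z)-\nabla V^\epsilon(z'))}\ge0 .
\end{equation}

(i) Consider the Langevin equation
\[
\dd Z_u=-\bigl(JZ_u-\beta+\nabla V^\epsilon(Z_u)\bigr)\dd u+\sqrt2\,\dd\mathcal B_u .
\]
Its potential is strongly convex with a Lipschitz gradient, so the law of $Z_u$ converges to $\nu_\beta^\epsilon$. Let $Z'$ solve the equation with $\beta'$, from the same point and with the same Brownian motion $\mathcal B$. For $\zeta_u=W(Z_u-Z_u')$, inequality \eqref{eq:mono} gives
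\[
\frac{\dd}{\dd u}\,\tfrac12|\zeta_u|^2\le-c|\zeta_u|^2+|\zeta_u|\,|W(\beta-\beta')| .
\]
Hence $|\zeta_u|\le|W(\beta-\beta')|/c$ for all $u$. This constraint defines a closed set. The joint laws are tight because their marginals converge. Taking weak limit points, first as $u\to\infty$ and then as $\epsilon\to0$, gives the coupling.

(ii) Integration by parts gives
\[
\int\ip{W^2(z-a)}{Jz-\beta+\nabla V^\epsilon(z)}\,\nu_\beta^\epsilon(\dd z)=\tr W^2 .
\]
Let $R^2=\int|W(z-a)|^2\,\nu_\beta^\epsilon(\dd z)$. By \eqref{eq:mono} with $z'=a$ and the hypothesis on $J$,
\[
cR^2\le\tr W^2+R\,|W(Ja+\sigma-\beta)| .
\]
Solve this inequality for $R$, and let $\epsilon\to0$ using Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:post}]
The case $s=n$ is trivial. Otherwise consider the window $s,\dots,n-1$. By \eqref{eq:blocks} and the Schur test, $\|M^{-1}\|\le C$, so $J\ge2cI$ for some $c>0$. Also $\|J_{ti}\|\le C\rho_0^{|t-i|}$.

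Let $W_\tau$ have the weights $w_t=e^{-\eta|t-\tau|}$. The blocks of $W_\tau JW_\tau^{-1}-J$ are bounded by $C\rho_0^{|t-i|}(e^{\eta|t-i|}-1)$. By the Schur test again, we can fix $\eta>0$, with $\rho_0e^\eta<1$, so that this matrix has norm at most $c$ for all windows and all $\tau$. Then $\ip{W_\tau\zeta}{W_\tau J\zeta}\ge c|W_\tau\zeta|^2$, and Lemma \ref{lem:convex} applies.

(i) For $x=0$ the blocks of $Ja+\sigma-\beta$ are uniformly bounded, and $\tr W_\tau^2\le C$. Lemma \ref{lem:convex}(ii) thus bounds the conditional second moment of each $z_\tau$. By \eqref{eq:prod} and \eqref{eq:inv}, $|x_\tau|\le C\sum_{s\le t<\tau}\rho_0^{\tau-t}(1+|z_t|)$, and the claim follows.

(ii) By \eqref{eq:blocks}, the $t$-th block of $\beta-\beta'=-M^\top\Xi(x-x')$ has norm at most $C\rho_0^{t-s}|x-x'|$. Hence $|W_n(\beta-\beta')|\le Ce^{-\eta(n-s)}|x-x'|$. Under the coupling of Lemma \ref{lem:convex}(i), equation \eqref{eq:inv} and the Cauchy--Schwarz inequality give
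\[
|x_n-x_n'|\le C\rho_0^{n-s}|x-x'|+C|W_n(Z-Z')|\le Ce^{-\eta(n-s)}|x-x'| .
\]
Take $\rho_1=e^{-\eta}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
Write $\lambda_{s,n}=\lambda_{n,n}+\sum_{i=s}^{n-1}(\lambda_{i,n}-\lambda_{i+1,n})$, and give the first term the index $i=n$. The term with index $i$ depends only on the coordinates $t\ge i$. Its derivative of order $m+1$ is at most $C\rho^{n-i}$ on the convex set of admissible sequences. Its derivative of order $m$ therefore changes by at most $C\rho^{n-i}\sum_{t=i}^n(|\theta_t-\theta_t'|+|v_t-v_t'|)$. Sum over $i$ and exchange the two sums.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
Write $z_t=\sum_{k=0}^ta_ke_{t-k}$. The coefficients decay exponentially, and $\sum_ka_ke^{\mathrm i\phi k}=0$ for some real $\phi$. In $T_n=\sum_{t<n}z_t\cos\phi t$, the coefficient of $e_s$ is the real part of $-e^{\mathrm i\phi s}\sum_{k\ge n-s}a_ke^{\mathrm i\phi k}$. So $T_n$ is a centered Gaussian variable with bounded variance.

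Consider the word $y_t=\sign(\cos\phi t)$, $t<n$, with $\sign0=1$. When it is observed, $T_n=\sum_{t<n}|z_t||\cos\phi t|$. The averages of $\cos^2\phi t$ converge to $1/2$ or $1$. For large $n$ there is therefore a set $\mathcal T$ of $m\ge n/4$ times $t<n$ with $|\cos\phi t|\ge1/2$. The word forces either $T_n>n^{2/3}$ or $\sum_{t\in\mathcal T}|z_t|\le2n^{2/3}$.

The first event has probability at most $\exp(-cn^{4/3})$. Each $z_t$ has conditional variance $L^2$ given the earlier outputs, so the density of $(z_t)_{t\in\mathcal T}$ is at most $C^m$. The second event thus has probability at most $C^m(4n^{2/3})^m/m!\le(Cn^{-1/3})^m$. The probability of the word decays faster than any exponential, which is incompatible with a positive lower bound on the predictors.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:psi}]
By Theorem \ref{th:forget}, the true conditional law of $Y_t$ is within $C\rho^t$ of $g_\theta(\cdot\,|\,X_t)$. Given the symbols before time $k$, the law of all later symbols is therefore within $C\rho^k$, in total variation, of their law under the chain started from $X_k$. Take $k=\lfloor n/2\rfloor$ and use \eqref{eq:gap} to obtain convergence in law.

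For a cylinder event $E$ in the symbols at times $t\ge0$, let $f(\omega)$ be its probability for the chain started from $\omega$. By \eqref{eq:ratio}, $\sup f\le e^{C_g}\mu_\theta(f)$ and $\var_kf\le C_g\rho^k\sup f$. So $\|f\|\le C\mu_\theta(f)$, and \eqref{eq:gap} gives the stated inequality for the shift of $E$ by $n$. A monotone class argument extends it to all events.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
By Theorem \ref{th:poisson}, $w_n$ is bounded and $w_{n+1}=u_{\theta_n}(X_{n+1})+O(\gamma_n)$. Using \eqref{eq:freeze} and then \eqref{eq:poisson},
\[
\E[U_n+w_{n+1}\mid\cF_n]=f_{\theta_n}(X_n)+P_{\theta_n}^*u_{\theta_n}(X_n)+O(\varepsilon_n)=\bar U(\theta_n)+w_n+O(\varepsilon_n).
\]
This is \eqref{eq:dec} with $\xi_{n+1}=U_n+w_{n+1}-\E[U_n+w_{n+1}\mid\cF_n]$. The last claim follows from Azuma's inequality, the Borel--Cantelli lemma and $\sum_{t<n}\varepsilon_t=O(n^{1/3})$.
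\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:h}]
Differentiating $\sum_jg(\vartheta,\theta;j\,|\,\omega)=1$ in $\vartheta$ gives $\sum_jg(\theta,\theta)H_\theta=0$. Hence, uniformly in $\omega$,
\[
f_\theta=\sum_j\bigl(g(\theta^*,\theta)-g(\theta,\theta)\bigr)H_\theta
=-\sum_jg_{\theta^*}H_{\theta^*}H_{\theta^*}^\top(\theta-\theta^*)+O(|\theta-\theta^*|^2).
\]
Integrate against $\mu_\theta$. By Theorem \ref{th:poisson}, replacing $\mu_\theta$ by $\mu_{\theta^*}$ in the main term costs $O(|\theta-\theta^*|^2)$. This proves the expansion of $h$.

Since $f_{\theta^*}=0$, we have $u_{\theta^*}=0$, and so $|w_n|+|w_{n+1}|+|h(\theta_n)|\le C(|\theta_n-\theta^*|+\gamma_n)$. By Corollary \ref{cor:lip} and \eqref{eq:slow}, $|H_n-s_n|$ obeys the same bound. The estimate for $\xi_{n+1}-s_n$ now follows from \eqref{eq:Hdec}. For a fixed controller, $g_\theta$ and $\mu_\theta$ do not depend on $\theta$, and differentiation under the integral gives $h=-\nabla\cK$.
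\end{proof}

\end{document}
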